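# A Sharp Threshold Between the Algebraic Constraint Qualification and Surjectivity in Lebesgue Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear constraints $Ax\ge b$, where $A$ is a bounded operator from a Banach space into $\ell^p$ or $L^p[0,1]$, $1<p<\infty$. For these constraints we determine how much surjectivity follows from the algebraic constraint qualification of Luc and Volle. Suppose that $\|A\|\le1$ and that every $y$ has a majorant $Ax$ with $\|x\|\le\kappa\|y\|$. If $\kappa<2^{1/p}$, then $A$ is onto. For $\kappa=2^{1/p}$ we construct a system that is onto on no infinite set of constraints (on no set of positive measure, in $L^p[0,1]$). It has strong duality for all right-hand sides and linear objectives, yet turning any such set of inequalities into equalities creates an infinite duality gap for some continuous objective. For every $\kappa$ we find the exact surjection modulus that can be guaranteed on a subsystem. In $\ell^p$ this guarantee does not improve even if the constraints may be replaced by an arbitrary infinite dimensional space of their linear combinations.

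**Keywords** Duality · Constraint qualification · Infinite linear problem · Surjection modulus · Distortion

**Mathematics Subject Classification (2020)** 90C48 · 90C46 · 46B42 · 46B03

## 1 Preliminaries

Throughout, $1<p<\infty$ and $1/p+1/q=1$. The measure space $(\Omega,\mu)$ is either $\mathbb N=\{1,2,\dots\}$ with the counting measure or $[0,1]$ with the Lebesgue measure. We write $L^p=L^p(\Omega)$, denote its positive cone by $C$, and put $\langle h,y\rangle=\int hy\,d\mu$. A measurable set $S\subseteq\Omega$ is *large* if it is infinite in the first case, or of positive measure in the second. We regard $L^q(S)$ as a subspace of $L^q$.

Let $X$ be a real Banach space and $A:X\to L^p$ a bounded linear operator. Given $l\in X^*$, $b\in L^p$ and a measurable set $S$, consider

$$(P_S)\qquad \inf\ l(x)\quad\text{subject to } Ax=b \text{ on } S,\quad Ax\ge b\text{ on }\Omega\setminus S,$$

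$$(D_S)\qquad \sup\ \langle\lambda,b\rangle\quad\text{subject to } \lambda\in L^q,\quad A^*\lambda=l,\quad \lambda\ge0\text{ on }\Omega\setminus S.$$

*Strong duality* means that either $\inf(P_S)=-\infty$ or $\inf(P_S)=\max(D_S)\in\mathbb R$.

For $S=\emptyset$, the qualification of Luc and Volle [5, Proposition 4] asks that $\mathbb R_+(A(X)-C-b)$ be a linear subspace. It yields strong duality, because positive linear functionals on $L^p$ are continuous. Since $C-C=L^p$, it holds for every $b$ exactly when

$$\text{(CQ)}\qquad A(X)-C=L^p .$$

In this setting it coincides with the regularity condition of [11, 14]. We attach a constant to it by calling $A$ *$\kappa$-majorizing*, where $\kappa\ge1$, if $\|A\|\le1$ and for each $y\in L^p$ there is $x\in X$ with

$$Ax\ge y,\qquad \|x\|\le\kappa\|y\|_p .$$

The following standard lemma shows that such a constant exists and that it bounds the multipliers of $(P_\emptyset)$.

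**Lemma 1** *If $\|A\|\le1$ and (CQ) holds, then $A$ is $\kappa$-majorizing for some $\kappa$. For any such $\kappa$ one has $\|a\|_q\le\kappa\|A^*a\|$ whenever $0\le a\in L^q$.*

*Proof* If no $\kappa$ works, there are $y_n$ with $\|y_n\|_p=2^{-n}$ such that $Ax\ge y_n$ implies $\|x\|>n$. Then $\sum_n|y_n|$ has no majorant in $A(X)$, contrary to (CQ). Next let $a\ge0$, $\|a\|_q=1$, and choose $Ax\ge a^{q-1}$ with $\|x\|\le\kappa$. Then $1\le\langle a,Ax\rangle\le\kappa\|A^*a\|$. □

For a nonzero closed subspace $H\subseteq L^q$ put

$$\operatorname{sur}(A,H):=\inf\{\|A^*h\|:\ h\in H,\ \|h\|_q=1\}.$$

This is the surjection modulus of the operator $X\to H^*$, $x\mapsto\langle\cdot,Ax\rangle|_H$, and it is positive exactly when that operator is onto. For $H=L^q(S)$ the operator is $x\mapsto(Ax)|_S$, and we write $\operatorname{sur}(A,S)$.

The cone $C$ has empty interior, so (CQ) cannot be obtained from a Slater point. The same is true in $\mathbb R^{\mathbb N}$. There, the sufficient condition offered in [5, Remark 12] for the tail condition [5, (19)] is the surjectivity of a cofinite subsystem. For continuous data it has a partial converse.

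**Proposition 1** *Let $l_n$ be continuous linear functionals on a Fréchet space $Z$, and let $k\ge1$. Assume that for every $y\in\mathbb R^{\mathbb N}$ some $x\in Z$ satisfies $l_n(x)\ge y_n$ for all $n\ge k$. Then $x\mapsto(l_n(x))_{n\in S}$ maps $Z$ onto $\mathbb R^S$ for some infinite set $S$.*

*Proof* Let $\pi_1\le\pi_2\le\cdots$ be seminorms defining the topology. Call the *order* of a continuous functional the least $i$ for which it is $\pi_i$-continuous. Eidelheit's theorem [8, Theorem 26.27] says that a linearly independent sequence in $Z^*$ defines a surjection onto $\mathbb R^{\mathbb N}$ if, for each $i$, the elements of its span of order at most $i$ form a finite dimensional space.

If $|l_n|\le c_n\pi_i$ with $c_n>0$ for infinitely many $n$, then taking $y_n=nc_n$ at these indices contradicts the hypothesis. Hence the orders of the $l_n$, $n\ge k$, increase strictly along some infinite set $S$. These functionals are nonzero, and any nontrivial combination of them has the order of its last term. So Eidelheit's theorem applies. □

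Our purpose is to find how far this converse extends to $L^p$, and how far the duality given by [5, Proposition 4] extends from $(P_\emptyset)$ to $(P_S)$. Both answers are governed by the number

$$\gamma_p(\kappa):=\frac{\max\{0,\ 1-(\kappa^p-1)^{1/p}\}}{2^{1/q}\,\kappa},$$

which vanishes exactly for $\kappa\ge2^{1/p}$. Section 2 gives the elementary estimate $\operatorname{sur}(A,\Omega)\ge\gamma_p(\kappa)$, and Section 3 contains the main construction. In Section 4 we deduce that the estimate cannot be improved by passing to a large subsystem (Theorem 1) or, in $\ell^p$, to an infinite dimensional space of combinations of constraints (Theorem 2). Section 5 shows that there is no threshold when $p=2$ and $X$ is a Hilbert space.

## 2 A Lower Bound for the Surjection Modulus

In Sections 2–4 we use, for $1\le\kappa\le2^{1/p}$, the notation

$$\rho:=2^{-1/q},\qquad \tau:=(\kappa^p-1)^{1/p}\in[0,1],\qquad \gamma:=\gamma_p(\kappa)=(1-\tau)\rho/\kappa .$$

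**Proposition 2** *If $A$ is $\kappa$-majorizing, then $\operatorname{sur}(A,\Omega)\ge\gamma_p(\kappa)$. In particular, $A$ is onto when $\kappa<2^{1/p}$.*

*Proof* We may assume $\kappa<2^{1/p}$. Let $\|h\|_q=1$. After a change of sign, $\alpha:=\|h^+\|_q\ge\|h^-\|_q$, and so $\alpha\ge\rho$. The function $y=(h^+/\alpha)^{q-1}$ has norm one in $L^p$. Choose $w=Ax\ge y$ with $\|x\|\le\kappa$. Then $\|w\|_p\le\kappa$, and the restriction of $w$ to $\{h>0\}$ has norm at least one. Its restriction to $\{h\le0\}$ therefore has norm at most $\tau$. Thus

$$\kappa\|A^*h\|\ge\langle h,w\rangle\ge\alpha-\tau\|h^-\|_q\ge(1-\tau)\rho .\qquad\square$$

*Example 1* The operator $Ax=2^{-1/p}(x_1,x_1,x_2,x_2,\dots)$ on $\ell^p$ is $2^{1/p}$-majorizing and is not onto. This defect disappears when the repeated constraints are deleted. We are looking for a defect that survives in every large subsystem.

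*Remark 1* No example can do the same for finite subsystems. Let $\Omega=\mathbb N$, let $(e_n)$ be the unit vectors, and let $A$ be $\kappa$-majorizing. The sequence $(A^*e_n)$ is weakly null and bounded away from zero. By the Brunel–Sucheston theorem, it has a subsequence whose spreading model is unconditional with suppression constant one (see [1]). Together with Lemma 1, this gives arbitrarily large finite sets $S$ with $\operatorname{sur}(A,S)\ge c$, for any $c<\rho/\kappa$.

## 3 Construction of Majorants

Call $u\in L^q$ *balanced* if $\|u^+\|_q=\|u^-\|_q=\rho$. Such a function has norm one. In this section we fix nonempty countable sets $B_j$, $j\in\mathbb N$, of balanced functions, and numbers $\varepsilon_{ji}$ such that

$$\langle|u|,|v|^{q-1}\rangle\le\varepsilon_{ji}\qquad\text{for }u\in B_j,\ v\in B_i,\ i\ne j. \tag{1}$$

Given $J\subseteq\mathbb N$, put $\delta_j:=\sum_{i\in J\setminus\{j\}}\varepsilon_{ji}$ for every $j\in\mathbb N$. We call $J$ *sparse* if

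$$\sum_{j\in J}\delta_j^{1/q}\le1 .$$

For $y\ge0$ with $\|y\|_p=1$ we write

$$m_j=m_j(y):=\sup_{u\in B_j}\langle|u|,y\rangle .$$

**Lemma 2** *Let $J$ be sparse and $u_j\in B_j$ for $j\in J$.*

(i) *There are disjoint measurable sets $\Omega_j$, $j\in J$, with $\|u_j\mathbf 1_{\Omega\setminus\Omega_j}\|_q\le\delta_j^{1/q}$.*

(ii) *If $F\subseteq J$ has $n$ elements, then $\|\sum_{j\in F}u_j\|_q$ differs from $n^{1/q}$ by at most $2$.*

(iii) *For every $y\ge0$ with $\|y\|_p=1$ one has $\sum_{j\in J}m_j^p\le2^p$.*

*Proof* Let $\Omega_j$ be the set where $|u_j|>|u_i|$ for all $i\in J\setminus\{j\}$. Outside $\Omega_j$ we have $|u_j|^q\le\sum_{i\in J\setminus\{j\}}|u_j||u_i|^{q-1}$. Integration and (1) give (i).

By (i), the function $\sum_Fu_j$ is within distance one of $\sum_Fu_j\mathbf 1_{\Omega_j}$. The terms of the latter sum are disjoint and have norms in $[1-\delta_j^{1/q},1]$. So its norm lies in $[n^{1/q}-1,n^{1/q}]$, which proves (ii).

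Finally, $\langle|u_j|,y\rangle\le\|y\mathbf 1_{\Omega_j}\|_p+\delta_j^{1/q}$. Minkowski's inequality gives $\sum_J\langle|u_j|,y\rangle^p\le2^p$. Since the $u_j$ can be chosen independently of one another, (iii) follows. □

The next lemma raises $y$ so as to reduce its action on one prescribed element of each $B_j$, $j\in J$.

**Lemma 3** *Let $J$ be sparse, let $u_j\in B_j$ for $j\in J$, and let $y\ge0$, $\|y\|_p=1$. There exist $w\ge y$ with $\|w\|_p\le\kappa$ and numbers $r_j\ge0$ with $\sum_{j\in J}r_j^p\le1$ such that*

$$|\langle u_j,w\rangle|\le(1-\tau)\rho\,r_j+\delta_j^{1/q}+2\delta_j\qquad (j\in J), \tag{2}$$

$$|\langle u,w\rangle|\le3m_j+2\delta_j\qquad (j\in\mathbb N,\ u\in B_j). \tag{3}$$

*Proof* Fix $j\in J$. Interchanging the roles of $u_j^+$ and $u_j^-$ if necessary, assume $a_j:=\langle u_j^+,y\rangle\ge\langle u_j^-,y\rangle$. Put

$$r_j:=\rho^{-1}(a_j-\delta_j^{1/q})^+ .$$

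Lemma 2(i) gives $a_j\le\rho\|y\mathbf 1_{\Omega_j}\|_p+\delta_j^{1/q}$. Hence $r_j\le\|y\mathbf 1_{\Omega_j}\|_p$ and $\sum_Jr_j^p\le1$. Also $\rho r_j\le a_j\le m_j$, so $r_j\le2m_j$.

The function $g_j:=(u_j^-/\rho)^{q-1}$ satisfies

$$\|g_j\|_p=1,\qquad\langle u_j^-,g_j\rangle=\rho,\qquad 0\le g_j\le2|u_j|^{q-1}.$$

Let $t_j$ be the least $t\ge0$ with $\langle u_j^-,\max(y,tg_j)\rangle\ge\tau\rho r_j$. It exists by continuity in $t$, and $t_j\le\tau r_j\le1$. Put $w_j:=\max(y,t_jg_j)$.

Since $g_j$ vanishes where $u_j>0$, we have $\langle u_j^+,w_j\rangle=a_j$. The number $\langle u_j^-,w_j\rangle$ equals $\langle u_j^-,y\rangle$ if $t_j=0$, and equals $\tau\rho r_j$ if $t_j>0$. In both cases it lies in $[\tau\rho r_j,a_j]$. Consequently

$$0\le\langle u_j,w_j\rangle\le a_j-\tau\rho r_j\le(1-\tau)\rho r_j+\delta_j^{1/q}. \tag{4}$$

For $j\notin J$ put $t_j:=0$ and $w_j:=y$. Define $w:=\sup_{j\in\mathbb N}w_j\ge y$. Then $w^p\le y^p+\sum_Jt_j^pg_j^p$, so $\|w\|_p^p\le1+\tau^p=\kappa^p$. Moreover, for every $j\in\mathbb N$,

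$$0\le w-w_j\le\sum_{i\in J\setminus\{j\}}t_ig_i\le2\sum_{i\in J\setminus\{j\}}|u_i|^{q-1}.$$

Thus $\langle|u|,w-w_j\rangle\le2\delta_j$ for $u\in B_j$. Together with (4) this proves (2). Together with $\langle|u|,w_j\rangle\le m_j+t_j\le3m_j$ it proves (3). □

Fix an injection $\sigma$ into $\mathbb N$ of the countable set of all finite sequences in $\bigcup_jB_j$, including the empty sequence. A sequence $(v_1,\dots,v_n)$ is *special* if

$$v_k\in B_{j_k},\qquad j_k:=\sigma(v_1,\dots,v_{k-1}),\qquad k=1,\dots,n.$$

The indices $j_1,\dots,j_n$ are then distinct. Let $\Sigma_n$ be the set of sums $v_1+\dots+v_n$ of special sequences of length $n$, and put

$$M:=3+\frac{6}{1-2^{-1/p}} .$$

Although Lemma 3 treats only one element of each $B_j$, these elements can be chosen so as to control all special sequences at once.

**Lemma 4** *Let $J$ be sparse and let $y\ge0$, $\|y\|_p=1$. There exists $w\ge y$ with $\|w\|_p\le\kappa$ such that, for all $n$ and all $z\in\Sigma_n$,*

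$$|\langle z,w\rangle|\le\kappa\gamma\,n^{1/q}+M+n\sup_{j\notin J}(3m_j+2\delta_j), \tag{5}$$

*where the supremum is $0$ if $J=\mathbb N$.*

*Proof* For a special sequence $s$, let $\omega(s)$ be the sum of the numbers $m_{\sigma(s')}^p$ over all special sequences $s'$ that extend or equal $s$ and satisfy $\sigma(s')\in J$. Since $\sigma$ is injective, Lemma 2(iii) gives $\omega(\emptyset)\le2^p$. Furthermore,

$$\sum_{u\in B_{\sigma(s)}}\omega(s,u)\le\omega(s).$$

Hence $u\mapsto\omega(s,u)$ attains its maximum at some $u(s)\in B_{\sigma(s)}$, and

$$\omega(s,u)\le\omega(s)/2\qquad\text{for }u\in B_{\sigma(s)}\setminus\{u(s)\}. \tag{6}$$

If $j\in J$ equals $\sigma(s)$ for a special $s$, put $u_j:=u(s)$. For the remaining $j\in J$ choose $u_j\in B_j$ arbitrarily. Let $w$ and $r_j$ be given by Lemma 3.

Take a special sequence $(v_1,\dots,v_n)$ and divide the indices $k$ into three classes.

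(a) *$j_k\in J$ and $v_k=u_{j_k}$.* We apply (2). Since the $j_k$ are distinct, Hölder's inequality shows that the terms $(1-\tau)\rho r_{j_k}$ add up to at most $(1-\tau)\rho n^{1/q}=\kappa\gamma n^{1/q}$.

(b) *$j_k\in J$ and $v_k\ne u_{j_k}$.* We apply (3). The weight $\omega$ does not increase along the sequence, and by (6) it is at least halved at each index of this class. So if $k$ is the $i$-th such index, then

$$m_{j_k}^p\le\omega(v_1,\dots,v_{k-1})\le2^p\,2^{-(i-1)} .$$

The terms $3m_{j_k}$ therefore add up to at most $6/(1-2^{-1/p})$.

(c) *$j_k\notin J$.* By (3), these indices contribute at most the last term of (5).

The terms involving $\delta_j$ in (a) and (b) add up to at most $3\sum_J\delta_j^{1/q}\le3$, because $\delta_j\le1$ for $j\in J$. This proves (5). □

*Remark 2* The coding $\sigma$ is the device of Maurey and Rosenthal [7], who used it with indicator functions of lacunary sizes to build a normalized weakly null sequence with no unconditional subsequence. Its use with asymptotic sets, as in Section 4.2, comes from Gowers and Maurey [4] and Odell and Schlumprecht [9]. The choice of $u(s)$ is the heavy-child rule of Sleator and Tarjan [12]. In [4, 7, 9], special sequences define a norm which is then estimated on specially chosen vectors. Here we need a majorant of *every* $y$, with the exact constant $\kappa$, and this is what Lemmas 3 and 4 add.

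## 4 Sharpness of the Lower Bound

### 4.1 Subsystems of Constraints

**Theorem 1** *Let $\Omega$ be $\mathbb N$ or $[0,1]$, let $1<p<\infty$ and $\kappa\ge1$. There exist a Banach space $X$ and a $\kappa$-majorizing operator $A:X\to L^p$ such that*

$$\operatorname{sur}(A,S)=\gamma_p(\kappa)\qquad\text{for every large set }S .$$

*In particular, if $\kappa=2^{1/p}$, then $x\mapsto(Ax)|_S$ is onto $L^p(S)$ for no large $S$. The range of $A$ contains all bounded functions with support of finite measure.*

*Proof* We may assume $\kappa\le2^{1/p}$, since the example for $2^{1/p}$ serves for all larger constants. Put $\theta:=1/\max(p,q)$ and choose even positive integers $N_j$ with

$$(N_{j-1}/N_j)^\theta\le4^{-qj}\qquad(j\ge2).$$

Put $\nu_j:=N_j$ if $\Omega=\mathbb N$, and $\nu_j:=1/N_j$ if $\Omega=[0,1]$. Let $B_j$ be a countable dense subset of

$$\{\nu_j^{-1/q}(\mathbf 1_E-\mathbf 1_F):\ E\cap F=\emptyset,\ \mu(E)=\mu(F)=\nu_j/2\}.$$

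These functions are balanced. For $u\in B_j$, $v\in B_i$ and $i\ne j$,

$$\langle|u|,|v|^{q-1}\rangle\le\frac{\min(\nu_i,\nu_j)}{\nu_j^{1/q}\nu_i^{1/p}}\le\Big(\frac{\min(\nu_i,\nu_j)}{\max(\nu_i,\nu_j)}\Big)^{\theta}\le2^{-q(i+j)}=:\varepsilon_{ji}.$$

For $J=\mathbb N$ we obtain $\delta_j\le2^{-qj}$. So $\mathbb N$ is sparse.

Let $X$ consist of those $w\in L^p$ for which

$$\|w\|_X:=\max\Big\{\|w\|_p,\ \sup_{n}\sup_{z\in\Sigma_n}\frac{|\langle z,w\rangle|}{\gamma n^{1/q}+M}\Big\}$$

is finite. This norm dominates $\|\cdot\|_p$ and is lower semicontinuous on $L^p$, so $X$ is complete. Let $A:X\to L^p$ be the inclusion. Then $\|A\|\le1$ and

$$\|A^*z\|\le\gamma n^{1/q}+M\qquad(z\in\Sigma_n). \tag{7}$$

For $y\ge0$ of norm one, Lemma 4 with $J=\mathbb N$ provides $w\ge y$ with $\|w\|_X\le\kappa$. Passing to absolute values and scaling, we see that $A$ is $\kappa$-majorizing.

If $w$ is bounded and has support of finite measure, then for $u\in B_j$

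$$|\langle u,w\rangle|\le\min\{\nu_j^{-1/q}\|w\|_1,\ \nu_j^{1/p}\|w\|_\infty\}.$$

The right-hand side is summable in $j$, so $w\in X$.

Now let $S$ be large. There is $j_0$ such that, for all $j\ge j_0$, the set $S$ contains two disjoint sets of measure $\nu_j/2$. For these $j$ the distance from $B_j$ to $L^q(S)$ is zero. Given $n$, choose successively a special sequence $(v_1,\dots,v_n)$ such that $v_k$ is at distance less than $1/n$ from $L^q(S)$ whenever $j_k\ge j_0$. At most $j_0-1$ indices have $j_k<j_0$. Hence the sum $z$ of this sequence satisfies $\|z-h\|_q\le j_0$ for some $h\in L^q(S)$. By (7) and Lemma 2(ii), for all sufficiently large $n$,

$$\operatorname{sur}(A,S)\le\frac{\|A^*h\|}{\|h\|_q}\le\frac{\gamma n^{1/q}+M+j_0}{n^{1/q}-2-j_0}.$$

Letting $n\to\infty$ gives $\operatorname{sur}(A,S)\le\gamma$. The reverse inequality follows from Proposition 2. □

The same constant is therefore a threshold for duality.

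**Corollary 1** (i) *If $A$ is $\kappa$-majorizing with $\kappa<2^{1/p}$, then $(P_S)$ has strong duality for every measurable $S$, every $b\in L^p$ and every $l\in X^*$.*

(ii) *There is a $2^{1/p}$-majorizing operator with the following properties. Problem $(P_\emptyset)$ has strong duality for all $b$ and $l$. For every large $S$ there is $l\in X^*$ such that, with $b=0$, one has $\min(P_S)=0$ while $(D_S)$ is infeasible.*

*Proof* (i) By Proposition 2, $A$ is onto, so $(P_S)$ is feasible. If its value is finite, then $l$ vanishes on $\ker A$. By the open mapping theorem, $l=A^*\lambda$ for some $\lambda\in L^q$. Thus

$$\inf(P_S)=\inf\{\langle\lambda,y\rangle:\ y=b\text{ on }S,\ y\ge b\text{ on }\Omega\setminus S\}.$$

Finiteness forces $\lambda\ge0$ on $\Omega\setminus S$, and the value is then $\langle\lambda,b\rangle$. Weak duality completes the proof of (i).

(ii) Take $A$ from Theorem 1 with $\kappa=2^{1/p}$. The first assertion follows from (CQ) and [5, Proposition 4].

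Since $A$ has dense range, $A^*$ is injective. It is not bounded below on $L^q(S)$, so $A^*(L^q(S))$ is not closed. Choose $l=\lim A^*h_n$ with $h_n\in L^q(S)$ and $l\notin A^*(L^q(S))$. Then $l(x)=0$ whenever $Ax$ vanishes on $S$, and hence $\min(P_S)=0$.

Suppose $l=A^*\lambda$ with $\lambda\in L^q$. Then $\lambda$ annihilates all bounded functions that are supported on a subset of $\Omega\setminus S$ of finite measure. Hence $\lambda\in L^q(S)$, contrary to the choice of $l$. □

*Remark 3* The space $X$ can be taken superreflexive. For $\kappa<2^{1/p}$ it is already isomorphic to $L^p$. For $\kappa=2^{1/p}$ use the real interpolation space $X_1=(X,L^p)_{1/2,2}$, which is superreflexive because one endpoint is uniformly convex [2]. Give it the equivalent norm $\max\{\|w\|_p,c\|w\|_{X_1}\}$, with $c>0$ so small that this is at most $\|w\|_X$ on $X$. The inclusion of $X_1$ in $L^p$ is then $2^{1/p}$-majorizing. Each $z\in\Sigma_n$ has norm at most $M$ as a functional on $X$, and at most $n^{1/q}+2$ on $L^p$. Its norm on $X_1$ is therefore $O(n^{1/(2q)})$, and this bound can replace (7).

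### 4.2 Linear Combinations of Constraints

Let $\Omega=\mathbb N$. Instead of selecting constraints, one may try to improve the modulus by combining them, possibly with coefficients of both signs. This amounts to replacing $\ell^q(S)$ by a closed infinite dimensional subspace $H\subseteq\ell^q$.

A subset of the unit sphere of $\ell^q$ is *asymptotic* if its distance from every such $H$ is zero. It suffices to check this for block subspaces, that is, closed spans of sequences of nonzero vectors with successive finite supports. We use the following theorem of Odell and Schlumprecht [9, Sections 1 and 3].

> For every $\beta>0$ there are asymptotic subsets $D_j$, $j\in\mathbb N$, of the unit sphere of $\ell^2$ such that $\langle|x|,|x'|\rangle\le\beta$ whenever $x\in D_j$, $x'\in D_i$ and $i\ne j$.

Their sets are invariant under changes of signs of coordinates, and their bounds depend on $\min(i,j)$ and tend to zero. The form above results from discarding finitely many sets.

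**Lemma 5** *For every $\varepsilon>0$ there are countable asymptotic sets $B_j\subseteq\ell^q$ of balanced vectors satisfying (1) with $\varepsilon_{ji}=\varepsilon$.*

*Proof* As in [9], apply the Mazur map $x\mapsto\operatorname{sign}(x)|x|^{2/q}$ to the sets $D_j$. It is a uniform homeomorphism between the unit spheres and preserves block subspaces, so the images are asymptotic in $\ell^q$. If $u,v$ are the images of $x\in D_j$ and $x'\in D_i$ with $i\ne j$, Hölder's inequality gives

$$\langle|u|,|v|^{q-1}\rangle=\sum_k|x_k|^{2/q}|x'_k|^{2/p}\le\langle|x|,|x'|\rangle^{2/\max(p,q)} .$$

The left-hand side is uniformly continuous in the unit vectors $u,v$. So for $\beta$ small, the images have neighbourhoods $U_j$ in the unit sphere, of one fixed positive radius, that satisfy (1) with the bound $\varepsilon/4$.

Every block subspace contains two vectors $v,v'\in U_j$ with disjoint finite supports. The function $u\mapsto\|u^+\|_q-\|u^-\|_q$ is odd and continuous on the connected unit sphere of their span. Hence this sphere contains a balanced vector $u$. By disjointness,

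$$|u|\le|v|+|v'|,\qquad |u|^{q-1}\le|v|^{q-1}+|v'|^{q-1}.$$

The sets of all vectors $u$ obtained in this way meet every block subspace and satisfy (1) with the bound $\varepsilon$. Take a countable dense subset $B_j$ of each. □

**Theorem 2** *Let $1<p<\infty$, $\kappa\ge1$ and $\eta>0$. There is an equivalent norm $\|\cdot\|_X$ on $\ell^p$ such that the identity $A:(\ell^p,\|\cdot\|_X)\to\ell^p$ is $\kappa$-majorizing and*

$$\gamma_p(\kappa)\le\operatorname{sur}(A,H)<\gamma_p(\kappa)+\eta$$

*for every closed infinite dimensional subspace $H\subseteq\ell^q$.*

*Proof* Again we may assume $\kappa\le2^{1/p}$. Choose $n$ with $n^{1/q}>3$ and

$$\frac{\gamma n^{1/q}+M+5}{n^{1/q}-3}<\gamma+\eta . \tag{8}$$

Next choose an integer $K>(2n)^p$, and then $\varepsilon>0$ with

$$K(K\varepsilon)^{1/q}\le1,\qquad 2nK\varepsilon\le1 .$$

Take the sets $B_j$ of Lemma 5. Every set $J$ with at most $K$ elements has $\delta_j\le K\varepsilon$ for all $j$, and is therefore sparse. Define

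$$\|w\|_X:=\max\Big\{\|w\|_p,\ \sup_{z\in\Sigma_n}\frac{|\langle z,w\rangle|}{\gamma n^{1/q}+M+4}\Big\}.$$

This is an equivalent norm because $\Sigma_n$ is bounded, and $\|A\|\le1$.

Let $y\ge0$, $\|y\|_p=1$, and put $J:=\{j:m_j(y)>1/n\}$. This set has fewer than $K$ elements. Otherwise Lemma 2(iii), applied to a subset with $K$ elements, would give $K/n^p\le2^p$. Thus $J$ is sparse, and

$$n\sup_{j\notin J}(3m_j+2\delta_j)\le3+2nK\varepsilon\le4 .$$

Lemma 4 provides $w\ge y$ with $\|w\|_X\le\kappa$. So $A$ is $\kappa$-majorizing.

Given $H$, we use the fact that the $B_j$ are asymptotic to choose a special sequence of length $n$ whose terms are at distance less than $1/n$ from $H$. Its sum $z$ satisfies $\|z-h\|_q\le1$ for some $h\in H$. The set $\{j_1,\dots,j_n\}$ is sparse since $n\le K$, so Lemma 2(ii) gives $\|h\|_q\ge n^{1/q}-3$. By the definition of the norm, $\|A^*h\|\le\gamma n^{1/q}+M+5$. Now (8) gives the upper estimate, and Proposition 2 gives the lower one. □

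*Remark 4* In dual terms, Theorems 1 and 2 concern contractions on $L^q$ that are bounded below on the positive cone. For instance, Theorem 2 with $p=2$ and $\kappa=\sqrt2$ gives an equivalent norm $|\!|\!|\cdot|\!|\!|\le\|\cdot\|_2$ on $\ell^2$ with $|\!|\!|a|\!|\!|\ge\|a\|_2/\sqrt2$ for all $a\ge0$, although every closed infinite dimensional subspace contains some $h$ with $|\!|\!|h|\!|\!|<\eta\|h\|_2$.

For $q=1$, which is excluded here, there is no threshold. The classical operator from $\ell^1$ to $c_0$ that sends the unit vectors to the summing basis preserves the norm on the positive cone and is strictly singular. Embeddings of the positive cones of $\ell^1$ and $c_0$ are discussed in [10]. Invertibility on sublattices is studied in [3, 6], and [6] also uses lower estimates on positive cones. We know of no earlier determination of the threshold $2^{1/p}$ for subsystems or subspaces, or of the modulus $\gamma_p(\kappa)$.

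## 5 Problems in Hilbert Spaces

For $p=2$, the superreflexive space of Remark 3 cannot be replaced by a Hilbert space. We use the following case of Stegall's variational principle [13]. A continuous function that is bounded below on a nonempty closed bounded convex subset of a Hilbert space attains its minimum there after the addition of a suitable continuous linear functional of arbitrarily small norm.

**Proposition 3** *Let $X$ be a Hilbert space and let $A:X\to L^2$ be $\kappa$-majorizing. For every $0<c<1/\kappa$ there is a large set $S$ with $\operatorname{sur}(A,S)\ge c$.*

*Proof* Put $\Psi(h):=\|A^*h\|^2-c^2\|h\|_2^2$ and $d:=\kappa^{-2}-c^2>0$. By Lemma 1, $\Psi(a)\ge d\|a\|_2^2$ for $a\ge0$. We need a large $S$ such that $\Psi\ge0$ on $L^2(S)$.

If $\Omega=\mathbb N$, the vectors $A^*e_n$ are weakly null and have norms at least $1/\kappa$. Choose an infinite $S$ such that the absolute values of the off-diagonal entries of their Gram matrix on $S$ add up to at most $d$. This set works.

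Let $\Omega=[0,1]$. Identify $X^*$ with $X$ and put $g:=AA^*\mathbf 1-c^2\mathbf 1$. For $R>1$ and $a=R\mathbf 1_E$,

$$\Psi(a-\mathbf 1)=\Psi(a)-2\langle a,g\rangle+\Psi(\mathbf 1)\ge d\|a\|_2^2-2\|a\|_2\|g\mathbf 1_E\|_2+d .$$

If $\|a\|_2\ge2\|g\|_2/d$, the right-hand side is at least $d$. Otherwise $\mu(E)\le4\|g\|_2^2/(dR)^2$. We fix $R$ so large that this bound on $\mu(E)$ implies $\|g\mathbf 1_E\|_2\le d/2$. Then

$$\Psi(R\mathbf 1_E-\mathbf 1)\ge3d/4\qquad\text{for every measurable }E. \tag{9}$$

By Stegall's principle, there is $\xi$ with $\|\xi\|_2<d/(2R)$ such that $\Phi(a):=\Psi(a-\mathbf 1)+\langle\xi,a\rangle$ has a minimizer $\bar a$ on $\{a:0\le a\le R\}$. Comparison with $a=\mathbf 1$ gives

$$\Psi(\bar a-\mathbf 1)\le\langle\xi,\mathbf 1-\bar a\rangle<d/2 .$$

By (9), $\bar a$ is not of the form $R\mathbf 1_E$. Hence $S:=\{\beta\le\bar a\le R-\beta\}$ has positive measure for some $\beta>0$. For bounded $h\in L^2(S)$ and small $t>0$, both $\bar a\pm th$ lie between $0$ and $R$, so

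$$0\le\Phi(\bar a+th)+\Phi(\bar a-th)-2\Phi(\bar a)=2t^2\Psi(h).$$

Bounded functions are dense in $L^2(S)$, and the assertion follows. □

The operator $\kappa^{-1}I$ on $L^2$ shows that $1/\kappa$ cannot be increased.

## 6 Conclusion

For bounded operators from Banach spaces into $\ell^p$ or $L^p[0,1]$, $1<p<\infty$, we have shown that

$$\min_{A\ \kappa\text{-majorizing}}\ \ \sup_{S\text{ large}}\ \operatorname{sur}(A,S)=\gamma_p(\kappa).$$

In $\ell^p$ the value is the same, with an infimum in place of the minimum, when the supremum runs over all closed infinite dimensional subspaces of $\ell^q$.

Below the constant $2^{1/p}$, the qualification used in [5] forces surjectivity, and strong duality extends to every mixture of equalities and inequalities. From $2^{1/p}$ on, the qualification covers systems with no large surjective subsystem. For the system of Corollary 1(ii), the duality obtained from [5] cannot be extended to equalities on any large set of constraints.
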